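\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\epsilon}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\loc}{\Lambda_{\mathrm{loc}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Price of a Single Policy in Constrained MDPs:\\
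A Sharp Threshold for the Approximation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted constrained Markov decision processes with log-linear policies, and ask how
accurate the features must be for an efficient algorithm to return one $\eps$-optimal policy instead
of a mixture. The best previous last-iterate guarantee needs an approximation error of order
$\eps^4$. We assume only that the \emph{optimal} soft $Q$-functions of the Lagrangian are within
$\eb$ of linear, and show that the right exponent is $3/2$. When $\eb=\cO(\eps)$, an $\eps$-optimal
mixture can be computed efficiently, and a single $\eps$-optimal log-linear policy exists. When
$\eb=\cO(\eps^{3/2})$, such a policy can be computed efficiently, with no coverage assumption. For
every exponent below $3/2$, computing one is PPAD-hard, even with two actions and discount factor
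$1/2$. Thus insisting on a single log-linear policy has an unavoidable cost, and the cost is
computational.
\end{abstract}

\section{Introduction}
A constrained Markov decision process (CMDP) models an agent that must collect reward while keeping
other long-run quantities above given thresholds~\citep{altman}. The standard algorithms adjust a
policy and a vector of Lagrange multipliers in turn. Their guarantees usually concern a random
mixture of all the policies produced along the way, each of which may be far from feasible.

Last-iterate methods return one policy instead. With function approximation, however, their
guarantees are much more sensitive to the quality of the features. A mixture can tolerate an
approximation error $\eb$ proportional to the target accuracy $\eps$~\citep{tian}. For a single
policy, the known analyses require $\eb$ to be a high power of $\eps$ (Table~\ref{table}). The best
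of them is due to \citet{lu}. They let one natural policy gradient step per dual update track the
entropy-regularized optimal policy, fit the $Q$-functions on a fixed coreset, and need
$\eb=\cO(\eps^4)$.

\begin{table}[h]
\centering\small
\begin{tabular}{lccl}
\toprule
Result & Output & Tolerated $\eb$ & Assumptions \& Caveats\\
\midrule
\citet{alm} & Single policy & $\eps^{16}$ & Coverage\\
\citet{ding} & Single policy & $\eps^{8}$ & One constraint\\
\citet{mondal} & Single policy & $\eps^{6}$ & One constraint, non-degenerate Fisher matrix\\
\citet{lu} & Single policy & $\eps^{4}$ & Error measured on the iterates\\
\citet{tian} & Mixture & $\eps$ & Error measured on all policies\\
\midrule
\textbf{Theorem~\ref{thm:linear}} & Mixture & $\eps$ & Efficient\\
\textbf{Theorem~\ref{thm:linear}} & Single policy & $\eps$ & Exists; efficient for $\cO(1)$ constraints\\
\textbf{Theorem~\ref{thm:upper}} & Single policy & $\eps^{3/2}$ & Efficient\\
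\textbf{Corollary~\ref{cor}} & Single policy & $\eps^{q}$, $q<3/2$ & PPAD-hard\\
\bottomrule
\end{tabular}
\caption{Tolerance to approximation error. The first four rows are as reported by \citet{lu}. The
definition of $\eb$ varies between papers. Like \citet{lu}, we use the sup-norm error of a soft
$Q$-function, and we measure it on the optimal policies of the Lagrangian sub-problems.}
\label{table}
\end{table}

We ask whether this exponent can be brought down to $1$, or whether returning a single policy has an
inherent cost. We answer the question under the assumption that is natural for a tracking method:
the features approximately represent the targets being tracked.

\paragraph{Contribution 1.}
In Section~\ref{sec:dd}, we show that $\eb=\cO(\eps)$ is enough for dual descent to find an
$\eps$-optimal mixture. By a fixed-point argument, it is also enough for a single $\eps$-optimal
log-linear policy to exist. So the policy class itself is no obstacle.

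\paragraph{Contribution 2.}
In Section~\ref{sec:single}, we compute such a policy efficiently when $\eb=\cO(\eps^{3/2})$, with
$\cO(1/\eps^{3.5})$ gradient evaluations. We prove that the regularized Lagrangian is concave in the
policy parameters on a neighbourhood of the target whose radius does not depend on coverage. On this
neighbourhood, one can average parameters instead of mixing policies.

\paragraph{Contribution 3.}
In Section~\ref{sec:hard}, we prove that the exponent $3/2$ is optimal unless PPAD has randomized
polynomial-time algorithms. The hard instances have a single agent, yet each of their $\eps$-optimal
log-linear policies encodes an equilibrium of a many-player game.

\section{Problem Formulation \& Background}
A CMDP has finitely many states, $A\ge2$ actions, an initial distribution $\rho$ and a discount
factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. The reward $r$ and the constraint rewards
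$c_1,\dots,c_m$ take values in $[0,1]$, and the thresholds $b_i$ are non-negative. Let
$V^\pi_r(\rho)$ and $V^\pi_{c_i}(\rho)$ be the expected discounted returns of a policy $\pi$, and let
$g_i(\pi)=V^\pi_{c_i}(\rho)-b_i$.

\begin{problem}
Maximize $V^\pi_r(\rho)$ over all policies $\pi$ with $g_i(\pi)\ge0$ for every $i\in[m]$.
\end{problem}

Let $V^\star$ be the optimal value. For $\eps\in(0,1)$, a policy or a mixture is
\emph{$\eps$-optimal} if $V^\pi_r(\rho)\ge V^\star-\eps$ and $g_i(\pi)\ge-\eps$ for all $i$.

\begin{assumption}[Slater Condition]\label{as:slater}
For a known $\zeta\in(0,1]$, some policy has $g_i\ge\zeta$ for all $i$.
\end{assumption}

We set $B=4H/\zeta$, $\Lambda=\{\lambda\in\R^m_+:\norm{\lambda}_1\le B\}$ and
$R(\lambda)=r+\sum_i\lambda_ic_i$. For a reward $R$ and a temperature $\tau>0$, the soft value
functions are
\[
V^\pi_{R,\tau}(s)=\E^\pi_s\sum_{h\ge0}\gamma^h\bigl[R(s_h,a_h)-\tau\ln\pi(a_h|s_h)\bigr],\qquad
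Q^\pi_{R,\tau}(s,a)=R(s,a)+\gamma\,\E\bigl[V^\pi_{R,\tau}(s')\mid s,a\bigr].
\]
Their maxima $V^*_{R,\tau}$ and $Q^*_{R,\tau}$ are attained by
$\pi^*_R(\cdot|s)\propto\exp(Q^*_{R,\tau}(s,\cdot)/\tau)$, which we call the \emph{target} for $R$.
Given features $\varphi(s,a)\in\R^d$, the \emph{log-linear} policies are
$\pi_\theta(\cdot|s)\propto\exp\ip{\varphi(s,\cdot),\theta}$.

\begin{assumption}[Target Bias]\label{as:bias}
For all $\lambda\in\Lambda$ and $\tau>0$, we have
$\min_{w}\norm{Q^*_{R(\lambda),\tau}-\ip{\varphi,w}}_\infty\le\eb$.
\end{assumption}

\citet{lu} impose the same bound on the $Q$-functions of their iterates. The two conditions are close
in spirit, since those iterates stay near the targets, but they are not formally comparable. Ours
involves one policy per sub-problem and more sub-problems. It does not refer to an algorithm, which
makes a lower bound meaningful.

Our algorithms use the temperature $\tau=\eps/(2H\ln A)$, so the entropy term lies in $[0,\eps/2]$.
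Higher temperatures matter only for the warm start. The Lagrangian and the dual function are
\[
\cL(\pi,\lambda)=V^\pi_{r,\tau}(\rho)+\ip{\lambda,g(\pi)}
=V^\pi_{R(\lambda),\tau}(\rho)-\ip{\lambda,b},\qquad \cD(\lambda)=\max_\pi\cL(\pi,\lambda).
\]
The function $\cD$ is convex, and $\cD\ge V^\star$ on $\Lambda$.

An algorithm may sample from $\rho$ and query a simulator at any state-action pair. As in
\citet{lu}, it is given a coreset $\cC$ of $\cO(d^2)$ pairs and a distribution $\varsigma$ on $\cC$
such that, after a linear change of coordinates,
\begin{equation}\label{eq:design}
\E_\varsigma[\varphi\varphi^\top]=I,\qquad \norm{\varphi(s,a)}_2^2\le2d\quad\text{for all }(s,a).
\end{equation}
Such a coreset exists once redundant features are removed~\citep{kw}. We call an algorithm
\emph{efficient} if it succeeds with probability $0.99$ using a number of queries and arithmetic
operations polynomial in $d,m,A,H,1/\zeta$ and $1/\eps$.

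\section{Dual Descent with Approximately Linear Targets}\label{sec:dd}
In Section~\ref{sec:design}, we describe a version of dual descent that stays close to its targets.
In Section~\ref{sec:analysis}, we derive what can be achieved when $\eb$ is proportional to $\eps$.

\subsection{Algorithm Design}\label{sec:design}
We compare policies in the metric
\[
\dist(\pi,\pi')=\max_{s,a,a'}\Bigl[\ln\frac{\pi(a|s)}{\pi'(a|s)}-\ln\frac{\pi(a'|s)}{\pi'(a'|s)}\Bigr].
\]
The algorithm has one parameter, a tracking radius $L$, which determines two error levels:
\begin{equation}\label{eq:params}
0<L\le\frac1{4\sqrt d\,H},\qquad \delta=\frac{\tau L}{18\sqrt d},\qquad \eta=\frac{\tau HL^2}{2}.
\end{equation}
The least-squares fit of a function $q$ on the coreset is $\Fit(q)=\E_\varsigma[\varphi\,q]$. An
\emph{update with reward $R$} is the \texttt{Q-E-NPG} step of \citet{lu}:
\[
\theta\leftarrow\Fit(\hat Q)/\tau,\qquad\text{where }\ |\hat Q-Q^{\pi_\theta}_{R,\tau}|\le\delta\ \text{ on }\cC.
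\]
To \emph{move} from $R$ to $R'$, we walk along the segment between them in one or more steps of
sup-norm at most $\tau L/(2H)$, and make one update after each step.

\begin{algorithm}[h]
\caption{Dual descent with an annealed warm start}\label{alg:dd}
\begin{algorithmic}[1]
\STATE Set $\theta=0$, $\lambda_0=0$, $\beta=\tau L/(2mH^2)$ and $T=\lceil B^2/(\beta\eta)\rceil$.
Move from the reward $0$ to $R(\lambda_0)$.
\FOR{$t=1,\dots,T$}
\STATE Set $\pi_t=\pi_\theta$. Compute $\hat g_t\in[-H,H]^m$ with
$\norm{\hat g_t-g(\pi_t)}_\infty\le\eta/(4B)$.
\STATE Set $\lambda_t=\Proj_\Lambda[\lambda_{t-1}-\beta\hat g_t]$, and make one update with reward
$R(\lambda_t)$.
\ENDFOR
\STATE Set $\bar\lambda=\frac1T\sum_{t=1}^T\lambda_t$. Move from $R(\lambda_T)$ to $R(\bar\lambda)$.
\STATE \textbf{Return} $\bar\lambda$, the current parameter $\hat\theta$, and the uniform mixture of
$\pi_1,\dots,\pi_T$.
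\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:analysis}
Regression can amplify an error by a factor of order $\sqrt d$, but policy evaluation first squares
it. As a result, only the targets need to be representable. All proofs for this section are in
Appendix~\ref{app:dd}.

\begin{lemma}\label{lem:track}
Suppose Assumption~\ref{as:bias} holds with $\eb\le\delta$. Let $R_0=0$, and let $R_1,R_2,\dots$ be
rewards of the form $\alpha R(\lambda)$ with $\alpha\in(0,1]$ and $\lambda\in\Lambda$, such that
$\norm{R_j-R_{j-1}}_\infty\le\tau L/(2H)$. Let $\theta_0=0$, and obtain $\theta_j$ from $\theta_{j-1}$
by an update with reward $R_j$. Then for all $j\ge1$,
\[
\dist(\pi_{\theta_{j-1}},\pi^*_{R_j})\le2L,\qquad
\norm{\ip{\varphi,\theta_j}-Q^*_{R_j,\tau}/\tau}_\infty\le L/2 .
\]
\end{lemma}

A policy within distance $2L$ of its target loses at most $\eta$ in the Lagrangian, and $\eta$ is
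quadratic in $L$. The next lemma depends on the policies only through this loss.

\begin{lemma}\label{lem:cert}
Under Assumption~\ref{as:slater}, let $\lambda_1,\dots,\lambda_T\in\Lambda$ and $\pi_1,\dots,\pi_T$
satisfy $\dist(\pi_t,\pi^*_{R(\lambda_t)})\le2L$ and
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\ip{g(\pi_t),\lambda_t-\lambda}\le\eta\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
Then the uniform mixture of the $\pi_t$ is $\eps$-optimal. Moreover, the average multiplier
$\bar\lambda$ satisfies $\norm{\bar\lambda}_1\le B/2$ and $\cD(\bar\lambda)\le\min_\Lambda\cD+2\eta$.
\end{lemma}

Algorithm~\ref{alg:dd} meets these conditions with a large $T$. Brouwer's theorem shows that they can
also be met with $T=1$.

\begin{theorem}\label{thm:linear}
Suppose Assumptions~\ref{as:slater} and~\ref{as:bias} hold with $\eb\le\eps/(144\,dH^2\ln A)$. Then
(i) Algorithm~\ref{alg:dd} with $L=1/(4\sqrt d\,H)$ efficiently returns an $\eps$-optimal mixture of
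log-linear policies; (ii) an $\eps$-optimal log-linear policy exists; and (iii) for each fixed $m$,
such a policy can be found efficiently.
\end{theorem}

The linear dependence on $\eps$ cannot be improved. Take one state, $\gamma=0$, two actions with
rewards $0$ and $3\eps\le1$, a vacuous constraint and a constant feature. Then $\eb=3\eps/2$, and the
only log-linear policy loses $3\eps/2$.

\paragraph{Comparison to prior work.}
Algorithm~\ref{alg:dd} is the method of \citet{lu} with one inner iteration and no dual
regularization, and Lemma~\ref{lem:track} adapts their quadratic tracking bound. It is known that
regularization can make realizability of the optimum sufficient. \citet{foster} show this for
finite-horizon MDPs with resets, and \citet{vdl} combine local contraction with temperature annealing
in the offline setting. We therefore regard Lemma~\ref{lem:track} only as a tool. Measuring
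inexactness by the loss in the sub-problem follows \citet{devolder}. For parameterized policies,
\citet{paternain} bound the gap between the dual value and $V^\star$, which does not by itself
produce a nearly feasible policy in the class.

\section{From a Mixture to a Single Policy}\label{sec:single}
We first explain why the usual recovery step loses accuracy. We then replace it by a local
saddle-point problem, and state the resulting guarantee.

The obvious candidate for a single policy is $\pi_{\hat\theta}$. Its log-probabilities are only
accurate to order $L\approx\eb/\tau$, and constraint values depend on them to first order. This route
therefore needs $L\lesssim\eps$, that is, $\eb\lesssim\eps^2$. To do better, we must tune the policy
against the true constraint values. In general this is a non-convex problem, but near a target it is
convex.

\begin{lemma}\label{lem:concave}
For any features, initial distribution $\rho$ and reward $R$, the Hessian of
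$\theta\mapsto V^{\pi_\theta}_{R,\tau}(\rho)$ is negative semidefinite at every $\theta$ with
$\dist(\pi_\theta,\pi^*_R)\le1/(4H)$.
\end{lemma}

The proof bounds every term of the Hessian by a multiple of the Fisher information, so it does not
matter how degenerate that matrix is. Given the output of Algorithm~\ref{alg:dd}, define
\[
\Theta=\{\theta:\norm{\theta-\hat\theta}_2\le\varrho\},\quad
\loc=\{\lambda\in\R^m_+:\norm{\lambda-\bar\lambda}_1\le\kappa\},\quad
\varrho=\frac1{24\sqrt d\,H},\quad \kappa=\frac{\tau\varrho}{2H}.
\]

\begin{algorithm}[h]
\caption{Local primal-dual correction}\label{alg:local}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:dd} with $L=\sqrt{\eps\zeta}/(48\sqrt d\,H^2)$ to obtain $\bar\lambda$
and $\hat\theta$.
\STATE Run $N=\lceil64(d+m)\tau^2/\eta^2\rceil$ steps of projected gradient ascent in
$\theta\in\Theta$ and descent in $\lambda\in\loc$ on $\cL(\pi_\theta,\lambda)$, with the step-sizes
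and accuracies given in Appendix~\ref{app:upper}.
\STATE \textbf{Return} $\pi_{\bar\theta}$, where $\bar\theta$ is the average of the $N$ parameter
iterates.
\end{algorithmic}
\end{algorithm}

The minimization over $\loc$ acts as an exact penalty on the constraints, with weight
$\kappa\approx\tau$. The local problem is solved up to $\eta\approx\tau L^2$, so the violation is of
order $\eta/\kappa\approx L^2$. The total error is then of order $\tau+(\eb/\tau)^2$, which is
smallest at $\tau\approx\eb^{2/3}$. We make this precise in Appendix~\ref{app:single}.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:slater} and~\ref{as:bias} hold with
\[
\eb\le\frac{\sqrt\zeta\;\eps^{3/2}}{1728\,dH^3\ln A}.
\]
Then Algorithm~\ref{alg:local} is efficient and returns an $\eps$-optimal log-linear policy. It uses
$\cO(1/\eps^{3.5})$ gradient evaluations, where the constant is polynomial in $d,m,H,1/\zeta$ and
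$\ln A$.
\end{theorem}

\paragraph{Comparison to prior work.}
The number of gradient evaluations has the same order in $\eps$ as that of the primal-dual method of
\citet{lu}, while the tolerated error rises from $\eps^4$ to $\eps^{3/2}$. Equivalently, the error
floor falls from $\eb^{1/4}$ to $\eb^{2/3}$. The link between the Hessian and the Fisher matrix near
an optimum underlies Newton-type analyses of policy search~\citep{furmston,muller}. What we need from
Lemma~\ref{lem:concave} is an explicit radius that is independent of $\rho$, $\tau$ and the features.

\section{Hardness Below the Exponent $3/2$}\label{sec:hard}
Theorems~\ref{thm:linear} and~\ref{thm:upper} leave a range $\eps^{3/2}\ll\eb\ll\eps$ in which a good
log-linear policy exists but we have no efficient way to find it. We now show that the search is
intractable in this range.

\begin{theorem}\label{thm:hard}
Fix an integer $M\ge15$. It is PPAD-hard to find an $\eps$-optimal log-linear policy in an explicitly
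given CMDP with two actions, $\gamma=1/2$, at most $d$ states and at most $d$ constraints, in which
Assumptions~\ref{as:slater} and~\ref{as:bias} hold with
\[
\zeta\ge1/d,\qquad \eps=d^{-M},\qquad \eb\le d^6\eps^{3/2}.
\]
In these instances an $\eps$-optimal log-linear policy exists. Moreover, for all $\lambda\in\R^m_+$
and $\tau>0$, the function $Q^\pi_{R(\lambda),\tau}$ is within $\eb$ of linear for every policy $\pi$
with $\norm{V^*_{R(\lambda),\tau}-V^\pi_{R(\lambda),\tau}}_\infty\le\eps$.
\end{theorem}

By the last statement, it does not help to assume in addition that the features represent the
iterates of a method that tracks its targets to accuracy $\eps$. Taking $M$ large gives the threshold.

\begin{corollary}\label{cor}
Fix $q<3/2$ and a positive polynomial $P$. Suppose an efficient algorithm returns an $\eps$-optimal
log-linear policy whenever Assumptions~\ref{as:slater} and~\ref{as:bias} hold with
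$\eb\le\eps^q/P(d,m,A,H,1/\zeta)$. Then every problem in PPAD can be solved in randomized polynomial
time.
\end{corollary}

The proof, in Appendix~\ref{app:hard}, is a reduction from threshold games. Each player $i$ has a
state $x_i$, where the policy plays her strategy using a parameter $v_i$. The other players' actions
decide how often each of two further states $y_i^\pm$ is visited. A constraint on these two states
forces a parameter $u_i$ to record her best response. If $u_i$ and $v_i$ were the same parameter,
every good policy would be an equilibrium. However, sharing the parameter would make $\eb$ larger
than $\eps$.

We therefore keep the parameters separate and tie them by a second constraint. It acts at a state
whose logit is $\sigma(v_i-u_i)$ and whose constraint reward has size $\sigma$. A discrepancy between
$u_i$ and $v_i$ changes this constraint by order $\sigma^2$, so $\sigma\approx\sqrt\eps$ is enough to
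enforce the tie. The approximation error is multiplied by $\sigma$, and becomes $\eps^{3/2}$.

\paragraph{Comparison to prior work.}
Optimizing over a restricted policy class is NP-hard in general~\citep{vlassis}. In
Theorem~\ref{thm:hard}, by contrast, the class is guaranteed to contain a near-optimal policy, and
Lemma~\ref{lem:track} solves every Lagrangian sub-problem within it. The theorem concerns log-linear
outputs, since an unrestricted policy for an explicit CMDP can be found by linear programming. It
does not cover the stronger assumption that the $Q$-functions of all policies are approximately
linear.

\section{Conclusion}
When the features approximate the targets of dual descent to within $\eb$, a mixture with error of
order $\eb$ is easy to find, and an equally good log-linear policy exists. The best error that can be
guaranteed efficiently for one log-linear policy is of order $\eb^{2/3}$, up to polynomial factors in
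the other parameters, unless PPAD is easy. We have not optimized those factors or the number of
simulator calls. It remains open whether a mixture of two policies escapes the lower bound, and which
coverage conditions remove it.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs for Dual Descent}\label{app:dd}
\subsection{Helper Facts}
The choices in \eqref{eq:params} give $\eta\le\tau$ and $\eta=\eps L^2/(4\ln A)\le\eps/4$.
Assumption~\ref{as:slater} gives $b_i\le H$, so $|g_i(\pi)|\le H$.

If $\pi\propto e^f$ and $\pi'\propto e^{f'}$ at each state, then
$\dist(\pi,\pi')\le2\norm{f-f'}_\infty$. Since the soft Bellman operator is a $\gamma$-contraction,
\begin{equation}\label{eq:drift}
\norm{Q^*_{R,\tau}-Q^*_{R',\tau}}_\infty\le H\norm{R-R'}_\infty,\qquad
\dist(\pi^*_R,\pi^*_{R'})\le\frac{2H}{\tau}\norm{R-R'}_\infty .
\end{equation}
Let $p,q$ be distributions such that $X=\ln(p/q)$ ranges over an interval of length $\ell$. Hoeffding's
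lemma gives $1=\E_pe^{-X}\le\exp(-\E_pX+\ell^2/8)$, so $\KL(p\|q)\le\ell^2/8$. By
Lemma~\ref{lem:mei}, at every state,
\begin{equation}\label{eq:quad}
0\le V^*_{R,\tau}(s)-V^\pi_{R,\tau}(s)\le\frac{\tau H}{8}\dist(\pi,\pi^*_R)^2 .
\end{equation}
The same bounds follow for $Q^*_{R,\tau}-Q^\pi_{R,\tau}$. At distance $2L$, the upper bound equals
$\eta$.

\paragraph{Sampling.}
Every policy $\pi$ that we evaluate is within distance $1$ of a target whose reward lies in
$[0,1+B]$. Hence $|\ln\pi|\le1+H(1+B)/\tau+H\ln A$. Its values, $Q$-values and policy gradients can
therefore be estimated to any inverse-polynomial accuracy from polynomially many truncated rollouts,
by Hoeffding's inequality. Our algorithms use polynomially many estimates, so by a union bound all of
them are accurate with probability $0.99$. We work on this event.

\subsection{Proof of Lemma~\ref{lem:track}}
We use induction on $j$, with the hypothesis $\dist(\pi_{\theta_{j-1}},\pi^*_{R_{j-1}})\le L$. It
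holds for $j=1$, because the target for the zero reward is uniform. By \eqref{eq:drift},
$\dist(\pi_{\theta_{j-1}},\pi^*_{R_j})\le2L$. Write $Q^*=Q^*_{R_j,\tau}$. By \eqref{eq:quad},
$|\hat Q-Q^*|\le\delta+\eta$ on $\cC$.

Since $Q^*_{\alpha R,\tau}=\alpha Q^*_{R,\tau/\alpha}$, Assumption~\ref{as:bias} gives a vector $w$
with $\norm{Q^*-\ip{\varphi,w}}_\infty\le\delta$. The coordinates of $\varphi$ are orthonormal in
$L^2(\varsigma)$, so Bessel's inequality gives
\[
\norm{\Fit(\hat Q)-w}_2=\norm{\Fit(\hat Q-\ip{\varphi,w})}_2\le2\delta+\eta .
\]
Using \eqref{eq:design} and \eqref{eq:params},
\[
\norm{\ip{\varphi,\theta_j}-Q^*/\tau}_\infty\le\frac{\sqrt{2d}\,(3\delta+\eta)}{\tau}
=\frac{\sqrt2}{6}L+\sqrt{d/2}\,HL^2\le\frac L4+\frac L4 .
\]
This implies $\dist(\pi_{\theta_j},\pi^*_{R_j})\le L$, and completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:cert}}
By \eqref{eq:quad}, for every $\lambda\in\Lambda$,
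\[
\cD(\lambda_t)\le\cL(\pi_t,\lambda_t)+\eta=\cL(\pi_t,\lambda)+\ip{g(\pi_t),\lambda_t-\lambda}+\eta .
\]
Averaging over $t$, and using \eqref{eq:regret} and the convexity of $\cD$,
\begin{equation}\label{eq:sandwich}
V^\star\le\cD(\bar\lambda)\le\frac1T\sum_t\cL(\pi_t,\lambda)+2\eta\le\cD(\lambda)+2\eta .
\end{equation}
This proves the bound on $\cD(\bar\lambda)$. Evaluating the Lagrangian at the Slater policy gives
\[
\zeta\norm{\bar\lambda}_1\le\cD(\bar\lambda)\le\cD(0)+2\eta\le H+\eps\le2H,
\]
so $\norm{\bar\lambda}_1\le B/2$. With $\lambda=0$, \eqref{eq:sandwich} shows that the mixture has
reward at least $V^\star-\eps/2-2\eta\ge V^\star-\eps$. Finally, let $\mathbf e_i$ be the $i$-th unit
vector, and take $\lambda=\bar\lambda+\mathbf e_i\in\Lambda$. Since
$\cL(\pi_t,\lambda)\le\cD(\bar\lambda)+g_i(\pi_t)$, \eqref{eq:sandwich} gives
$\frac1T\sum_tg_i(\pi_t)\ge-2\eta\ge-\eps$.\qed

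\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
With $L=1/(4\sqrt d\,H)$, the hypothesis reads $\eb\le\delta$.

\paragraph{Part (i).}
The following argument applies to every $L$ in \eqref{eq:params} for which $\eb\le\delta$. Projections
are non-expansive, so
\[
\norm{R(\lambda_t)-R(\lambda_{t-1})}_\infty\le\sqrt m\,\norm{\lambda_t-\lambda_{t-1}}_2
\le\beta mH=\frac{\tau L}{2H}.
\]
Lemma~\ref{lem:track} therefore applies to the whole run, and gives
$\dist(\pi_t,\pi^*_{R(\lambda_t)})\le2L$. For $\lambda\in\Lambda$, the optimality condition of the
projection gives
\[
2\beta\ip{\hat g_t,\lambda_t-\lambda}\le2\ip{\lambda_{t-1}-\lambda_t,\lambda_t-\lambda}
\le\norm{\lambda_{t-1}-\lambda}_2^2-\norm{\lambda_t-\lambda}_2^2 .
\]
So the average of $\ip{\hat g_t,\lambda_t-\lambda}$ is at most $B^2/(2\beta T)\le\eta/2$. Replacing
$\hat g_t$ by $g(\pi_t)$ adds at most $2B\cdot\eta/(4B)=\eta/2$. Hence \eqref{eq:regret} holds, and
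Lemma~\ref{lem:cert} applies.

\paragraph{Part (ii).}
Let $\{\lambda^j\}\subset\Lambda$ be a finite $\ell_1$-net of radius $r_0=\tau L/(4H)$. Obtain
$\theta^j$ by starting at $\theta=0$ and moving from the reward $0$ to $R(\lambda^j)$. For
$\lambda\in\Lambda$, let $\theta(\lambda)$ be the average of the $\theta^j$ with weights proportional
to $\max\{2r_0-\norm{\lambda-\lambda^j}_1,0\}$. These numbers sum to at least $r_0$, so
$\theta(\lambda)$ is continuous. By Lemma~\ref{lem:track} and \eqref{eq:drift},
\[
\norm{\ip{\varphi,\theta(\lambda)}-Q^*_{R(\lambda),\tau}/\tau}_\infty\le L/2+2r_0H/\tau=L,
\]
and thus $\dist(\pi_{\theta(\lambda)},\pi^*_{R(\lambda)})\le2L$. Define
\[
\chi(\lambda)=\max_{\lambda'\in\Lambda}\ip{g(\pi_{\theta(\lambda)}),\lambda-\lambda'}.
\]
By Lemma~\ref{lem:cert} with $T=1$, the policy $\pi_{\theta(\lambda)}$ is $\eps$-optimal whenever
$\chi(\lambda)\le\eta$. By Brouwer's theorem, the map
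$\lambda\mapsto\Proj_\Lambda[\lambda-g(\pi_{\theta(\lambda)})]$ has a fixed point, and there $\chi=0$.

\paragraph{Part (iii).}
For fixed $m$, the net has polynomial size. The norms
$\norm{\theta^j}_2\le\norm{\ip{\varphi,\theta^j}}_\infty$ are polynomially bounded, and each
$g_i(\pi_\theta)$ is $\cO(\sqrt d\,H^2)$-Lipschitz in $\theta$ by the policy gradient formula. So
$\chi$ has a polynomial Lipschitz constant, and a second net of polynomial size contains a point with
$\chi\le\eta/3$. We estimate $\chi$ to within $\eta/3$ on this net and select the smallest estimate.
The selected point has $\chi\le\eta$.\qed

\section{Proofs for the Local Correction}\label{app:single}
\subsection{Proof of Lemma~\ref{lem:concave}}
We drop the subscripts $R,\tau$. Fix $\theta$ and a direction $u$. Write $\pi=\pi_\theta$,
$\pi^t=\pi_{\theta+tu}$, and
\[
\xi(s,a)=\ip{\varphi(s,a)-\E_{a'\sim\pi(\cdot|s)}\varphi(s,a'),u},\qquad
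U(s,a)=Q^\pi(s,a)-\tau\ln\pi(a|s)-V^\pi(s).
\]
Both functions have mean zero under $\pi(\cdot|s)$. Telescoping $V^\pi$ along a trajectory of $\pi^t$
gives
\[
V^{\pi^t}(\rho)-V^\pi(\rho)=\sum_{h\ge0}\gamma^h\,\E^{\pi^t}\psi_t(s_h),\qquad
\psi_t(s)=\E_{a\sim\pi^t(\cdot|s)}U(s,a)-\tau\KL\bigl(\pi^t(\cdot|s)\,\|\,\pi(\cdot|s)\bigr).
\]
At $t=0$, with expectations over $a\sim\pi(\cdot|s)$,
\[
\psi_0=0,\qquad \dot\psi_0=\E[\xi U],\qquad \ddot\psi_0=\E[\xi^2(U-\tau)].
\]
Let $\xi_h$ and $U_h$ be the values at $(s_h,a_h)$. The derivative at $t=0$ of the log-likelihood of
the trajectory up to $s_h$ is $S_h=\sum_{j<h}\xi_j$. We may differentiate term by term, since the
derivatives of the expectations grow polynomially in $h$. This gives
\begin{align}
\frac{d}{dt}V^{\pi^t}(\rho)\Big|_{t=0}&=\E^\pi\sum_h\gamma^h\xi_hU_h,\label{eq:grad}\\
\frac{d^2}{dt^2}V^{\pi^t}(\rho)\Big|_{t=0}
&=\E^\pi\sum_h\gamma^h\xi_h^2(U_h-\tau)+2\,\E^\pi\sum_h\gamma^hS_h\xi_hU_h .\label{eq:hess}
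\end{align}
Let $F=\E^\pi\sum_h\gamma^h\xi_h^2$. The $\xi_h$ are martingale differences, so
\[
\E^\pi\sum_h\gamma^hS_h^2=\sum_h\gamma^h\sum_{j<h}\E^\pi\xi_j^2\le HF .
\]
By Cauchy--Schwarz, \eqref{eq:hess} is at most $F\bigl[(1+2\sqrt H)\norm{U}_\infty-\tau\bigr]$.

It remains to bound $U$. Let $\ell=\dist(\pi,\pi^*)\le1/(4H)$. Since $Q^*-\tau\ln\pi^*$ does not
depend on the action, $U(s,\cdot)$ equals $(Q^\pi-Q^*)-\tau\ln(\pi/\pi^*)$ up to a constant. By
\eqref{eq:quad}, it ranges over an interval of length at most $\tau(H\ell^2/8+\ell)$. It has mean
zero, so
\begin{equation}\label{eq:U}
\norm{U}_\infty\le\tau\Bigl(\frac1{128H}+\frac1{4H}\Bigr)\le\frac{\tau}{3H}.
\end{equation}
As $1+2\sqrt H\le3H$, the second derivative is at most zero.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For the value of $L$ in Algorithm~\ref{alg:local}, the hypothesis reads $\eb\le\delta$, and
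$L\le\varrho/2$. By Appendix~\ref{app:linear}, Part (i), together with Lemmas~\ref{lem:track}
and~\ref{lem:cert},
\begin{equation}\label{eq:phase}
\norm{\bar\lambda}_1\le B/2,\qquad \cD(\bar\lambda)\le\min_\Lambda\cD+2\eta,\qquad
\norm{\ip{\varphi,\hat\theta}-Q^*_{R(\bar\lambda),\tau}/\tau}_\infty\le L/2 .
\end{equation}
Since $\kappa\le1\le B/2$, we have $\loc\subseteq\Lambda$.

\paragraph{Step 1: the local problem is concave in $\theta$.}
Let $\theta\in\Theta$ and $\lambda\in\loc$. We pass through $\pi_{\hat\theta}$ and
$\pi^*_{R(\bar\lambda)}$, and use \eqref{eq:design}, \eqref{eq:phase} and \eqref{eq:drift}:
\[
\dist(\pi_\theta,\pi^*_{R(\lambda)})\le2\sqrt{2d}\,\varrho+L+\frac{2H\kappa}{\tau}
\le3\sqrt d\,\varrho+\frac{\varrho}{2}+\varrho\le\frac1{4H}.
\]
By Lemma~\ref{lem:concave}, $\cL(\pi_\theta,\lambda)$ is concave in $\theta\in\Theta$ for every
$\lambda\in\loc$. It is affine in $\lambda$.

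\paragraph{Step 2: $\Theta$ contains a good response to every $\lambda\in\loc$.}
By Assumption~\ref{as:bias}, there is a $\theta_\lambda$ with
$\norm{\ip{\varphi,\theta_\lambda}-Q^*_{R(\lambda),\tau}/\tau}_\infty\le\delta/\tau\le L/2$. By
\eqref{eq:design}, \eqref{eq:drift} and \eqref{eq:phase},
\[
\norm{\theta_\lambda-\hat\theta}_2\le\norm{\ip{\varphi,\theta_\lambda-\hat\theta}}_\infty
\le\frac L2+\frac{H\kappa}{\tau}+\frac L2\le\varrho .
\]
So $\theta_\lambda\in\Theta$, and \eqref{eq:quad} gives
\begin{equation}\label{eq:response}
\max_{\theta\in\Theta}\cL(\pi_\theta,\lambda)\ge\cD(\lambda)-\eta .
\end{equation}

\paragraph{Step 3: solving the local problem.}
By \eqref{eq:grad} and \eqref{eq:U}, the gradient in $\theta$ has norm at most $\sqrt d\,\tau$, and
$\Theta$ has diameter at most $1$. The gradient in $\lambda$ has norm at most $\sqrt m\,H$, and $\loc$
has diameter at most $\tau/H$. For each of the two variables, let $D$ be this bound on the diameter,
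and estimate the gradient to within $\eta/(4D)$ in Euclidean norm. The estimates have norm at most
$G=2\tau\sqrt{d+m}/D$. We use the step-size $D/(G\sqrt N)$.

By Lemma~\ref{lem:ogd}, each variable has average linearized regret at most $DG/\sqrt N\le\eta/4$ for
the estimated gradients, and hence at most $\eta/2$ for the true ones. Let $(\theta_j,\lambda_j)$ be
the iterates, with averages $(\bar\theta,\tilde\lambda)$. By Step 1, for all $\theta\in\Theta$ and
$\lambda\in\loc$,
\[
\cL(\pi_\theta,\tilde\lambda)\le\frac1N\sum_j\cL(\pi_{\theta_j},\lambda_j)+\frac\eta2
\le\frac1N\sum_j\cL(\pi_{\theta_j},\lambda)+\eta\le\cL(\pi_{\bar\theta},\lambda)+\eta .
\]
Write $\pi=\pi_{\bar\theta}$. Applying \eqref{eq:response} at $\tilde\lambda$, and then
\eqref{eq:phase}, we obtain
\begin{equation}\label{eq:key}
\cL(\pi,\lambda)\ge\cD(\tilde\lambda)-2\eta\ge\cD(\bar\lambda)-4\eta
\qquad\text{for all }\lambda\in\loc .
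\end{equation}

\paragraph{Step 4: feasibility and optimality.}
Since $\cL(\pi,\bar\lambda)\le\cD(\bar\lambda)$, \eqref{eq:key} implies
$\ip{\lambda-\bar\lambda,g(\pi)}\ge-4\eta$ on $\loc$. The choices
$\lambda=\bar\lambda+\kappa\mathbf e_i$ and $\lambda=(1-\kappa/B)\bar\lambda$ give
\[
g_i(\pi)\ge-4\eta/\kappa,\qquad \ip{\bar\lambda,g(\pi)}\le4B\eta/\kappa .
\]
Using \eqref{eq:key} at $\bar\lambda$, together with $\cD(\bar\lambda)\ge V^\star$ and $B/\kappa\ge1$,
\[
V^\pi_r(\rho)\ge\cL(\pi,\bar\lambda)-\frac\eps2-\ip{\bar\lambda,g(\pi)}
\ge V^\star-\frac\eps2-\frac{8B\eta}{\kappa}.
\]
Finally, $8B\eta/\kappa=768\sqrt d\,H^4L^2/\zeta=\eps/(3\sqrt d)$. Hence $\pi$ is $\eps$-optimal.

As functions of $\eps$, the quantities $\tau,L,\beta,\eta$ have orders $\eps$, $\eps^{1/2}$,
$\eps^{3/2}$ and $\eps^2$. So the two moves take $\cO(1/\eps^{1.5})$ updates, $T=\cO(1/\eps^{3.5})$,
and $N=\cO(1/\eps^2)$.\qed

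\section{Proof of the Hardness Result}\label{app:hard}
We reduce from the threshold game of Lemma~\ref{lem:game}, with sets $N_1,\dots,N_n\subseteq[n]$. Fix
a rational $\nu\in(0,\nu_0/2]$. Rounding each coordinate of a $\nu$-equilibrium to within $\nu/n$
gives a $\nu_0$-equilibrium, so it suffices to recover a $\nu$-equilibrium. By adding isolated
players, we may assume that $n$ exceeds any fixed constant.

\subsection{The Construction}
Let $d=6n+5$, $\eps=d^{-M}$, and
\[
k=\frac{\nu}{6n},\qquad p=\frac{16n\eps}{k},\qquad \Delta=\frac{28n\eps}{k^3}.
\]
Choose a rational $\sigma>0$ with $20np\le\sigma^2\le25np$. For large $n$ we have $448n^3\eps\le k^4$,
which gives
\begin{equation}\label{eq:small}
np\Delta\le\eps,\qquad np\le1/4,\qquad \sigma\le1,\qquad 2\eps\le\Delta\le1 .
\end{equation}

\paragraph{Dynamics.}
The actions are $0$ and $1$, and $\gamma=1/2$. The $4n+3$ states are $x_i,y_i^+,y_i^-,z_i$ for
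$i\in[n]$, together with $o$, $o'$ and $\bot$. The initial distribution is
\[
\rho(x_i)=p,\qquad \rho(z_i)=\frac1{4n},\qquad \rho(o)=\rho(o')=\frac14,
\]
with the remaining mass on $\bot$. After action $a$ at $x_j$, an index $i\in[n]$ is drawn uniformly.
The next state is $y_i^+$ with probability
\[
\frac12-\frac1{4n}+\frac a2\,\mathbf 1[j\in N_i],
\]
and $y_i^-$ otherwise. Every other state leads to $\bot$ under both actions.

\paragraph{Rewards and features.}
There are $m=2n$ constraint rewards $c_i,c_i'$. We also use an auxiliary function $h$. All of these
vanish at action $0$. Their nonzero values at action $1$ are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
State & Constraint rewards & $h$ & Logit of action $1$\\
\midrule
$x_i$ & $c_i=k,\ c_i'=1$ & & $v_i$\\
$y_i^\pm$ & $c_i=1$ & $\pm\Delta$ & $(u_i\pm\omega)/k$\\
$z_i$ & $c_i'=\sigma$ & & $\sigma(v_i-u_i)$\\
$o$ & & $k\Delta$ & $\omega$\\
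$o'$ & $c_i=c_i'=1/n$ for all $i$ & $-1$ & $\omega'$\\
$\bot$ & & & $0$\\
\bottomrule
\end{tabular}
\end{center}
The reward is $r=\frac14\bigl(3+h-\sum_i(c_i+c_i')\bigr)$, which lies in $[0,1]$. The last column is
linear in the parameters $(u,v,\omega,\omega')$, and defines $2n+2$ features that vanish at action
$0$. We add the $4n+3$ state indicators, which do not affect the policy. This gives $d$ features.

\paragraph{Thresholds.}
Let $\pi^0$ take action $1$ at $o$, action $0$ at $o'$, and a uniform action elsewhere. We set each
threshold to the corresponding value of $\pi^0$, so $\pi^0$ is feasible. Switching to action $1$ at
$o'$ raises every constraint value by $1/(4n)$. Hence Assumption~\ref{as:slater} holds with
$\zeta=1/(4n)\ge1/d$.

\subsection{The Approximation Error}
Fix any multipliers $\lambda_i,\lambda_i'$ for $c_i,c_i'$, and any temperature. Put
$\ell_i=\lambda_i-\frac14$ and $\ell_i'=\lambda_i'-\frac14$. Let $\pi$ be a policy whose soft values
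$V^\pi$ for the Lagrangian reward are within $\eps$ of $V^*$ at every state. This includes the target.
Because of the state indicators, it suffices to approximate $\Gamma(s)=Q^\pi(s,1)-Q^\pi(s,0)$ by the
logits. We have $\Gamma(\bot)=0$ and
\[
\Gamma(y_i^\pm)=\ell_i\pm\frac\Delta4,\qquad \Gamma(o)=\frac{k\Delta}4,\qquad
\Gamma(z_i)=\sigma\ell_i',\qquad \Gamma(x_j)=k\ell_j+\ell_j'+f_j,
\]
where
\[
f_j=\frac1{4n}\sum_{i:\,j\in N_i}\bigl(V^\pi(y_i^+)-V^\pi(y_i^-)\bigr).
\]
The rewards at $y_i^+$ and $y_i^-$ differ by at most $\Delta/2$, and both states lead to $\bot$. So
their optimal soft values differ by at most $\Delta/2$, and
$|f_j|\le\frac14(\Delta/2+\eps)\le\Delta/4$. Choose
\[
u_i=k\ell_i,\qquad v_i=k\ell_i+\ell_i'+f_i,\qquad \omega=k\Delta/4,\qquad \omega'=\Gamma(o').
\]
The logits then equal $\Gamma$ everywhere except at $z_i$, where the error is $\sigma|f_i|$. Thus we
may take
\[
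\eb=\sigma\Delta/4\le140\,n^2k^{-7/2}\eps^{3/2}=\cO(n^{11/2}\eps^{3/2}),
\]
which is at most $d^6\eps^{3/2}$ for large $n$. Since $M\ge15$, the hypothesis of
Theorem~\ref{thm:linear} also holds for large $n$. So an $\eps$-optimal log-linear policy exists.

\subsection{Recovering an Equilibrium}
Let $\pi$ be any $\eps$-optimal log-linear policy, and let $(u,v,\omega,\omega')$ now denote its
parameters. Let $X_i,Z_i,W,W'$ be its probabilities of action $1$ at $x_i,z_i,o,o'$. We show that $X$
is a $\nu$-equilibrium.

The discounted numbers of visits to $y_i^+$ and $y_i^-$ are $\frac p2\phi_i$ and
$\frac p2(1-\phi_i)$, where
\begin{equation}\label{eq:phi}
\phi_i=\frac12+\frac1{2n}\Bigl(\sum_{j\in N_i}X_j-\frac12\Bigr).
\end{equation}
Put $Y_i=\phi_i\,\pi(1|y_i^+)+(1-\phi_i)\,\pi(1|y_i^-)$. The slacks of the constraints $c_i$ and
$c_i'$ are
\begin{equation}\label{eq:slacks}
g_i=\frac p2\Bigl(Y_i-\frac12\Bigr)+pk\Bigl(X_i-\frac12\Bigr)+\frac{W'}{4n},\qquad
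g_i'=\frac{\sigma}{4n}\Bigl(Z_i-\frac12\Bigr)+p\Bigl(X_i-\frac12\Bigr)+\frac{W'}{4n}.
\end{equation}

\paragraph{Step 1: all constraints are nearly tight.}
Under any policy, the states $y_i^\pm$ together contribute at most $np\Delta/2$ in absolute value to
the return of $h$. Since $\pi^0$ is feasible, the definition of $r$ gives
\[
4\eps\ge4\bigl(V^{\pi^0}_r(\rho)-V^\pi_r(\rho)\bigr)
\ge\sum_i(g_i+g_i')+\frac{k\Delta}4(1-W)+\frac{W'}4-np\Delta .
\]
Each slack is at least $-\eps$, and $np\Delta\le\eps$ by \eqref{eq:small}. Hence each of $g_i$,
$g_i'$, $\frac{k\Delta}4(1-W)$ and $\frac{W'}4$ is at most $(2n+5)\eps\le7n\eps$. In particular,
$g_i-W'/(4n)$ and $g_i'-W'/(4n)$ have absolute value at most $8n\eps=pk/2$. From \eqref{eq:slacks}
and the choices of $\sigma$ and $\Delta$,
\begin{equation}\label{eq:tight}
\Bigl|Y_i-\frac12\Bigr|\le2k,\qquad \Bigl|Z_i-\frac12\Bigr|\le\frac{4np}{\sigma}\le\frac\sigma5,
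\qquad 1-W\le k^2 .
\end{equation}

\paragraph{Step 2: the parameters are tied, and $\omega$ is large.}
Let $\mathsf s(t)=1/(1+e^{-t})$. By concavity on $[0,1]$,
\[
\mathsf s(\sigma)-\tfrac12\ge\bigl(\mathsf s(1)-\tfrac12\bigr)\sigma>\sigma/5 .
\]
Since $Z_i=\mathsf s(\sigma(v_i-u_i))$, \eqref{eq:tight} forces $|v_i-u_i|\le1$. Since
$1-W=1/(1+e^{\omega})$, it also gives $e^\omega\ge k^{-2}-1\ge35/\nu^2$. Therefore $\omega\ge2$, and
\begin{equation}\label{eq:omega}
e^{1-\omega/2}\le\nu,\qquad \mathsf s\Bigl(\frac{\omega}{2k}\Bigr)\ge1-e^{-1/k}\ge1-k .
\end{equation}

\paragraph{Step 3: every player responds correctly.}
Suppose $\sum_{j\in N_i}X_j>\frac12+\nu$. By \eqref{eq:phi}, $\phi_i>\frac12+3k$. If
$u_i\ge-\omega/2$, then $\pi(1|y_i^+)\ge1-k$ by \eqref{eq:omega}. This gives
$Y_i\ge\phi_i-k>\frac12+2k$, contradicting \eqref{eq:tight}. Hence $u_i<-\omega/2$, and
\[
X_i\le e^{v_i}\le e^{1-\omega/2}\le\nu .
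\]
Suppose instead that $\sum_{j\in N_i}X_j<\frac12-\nu$, so that $1-\phi_i>\frac12+3k$. If
$u_i\le\omega/2$, then $\pi(0|y_i^-)\ge1-k$ and $1-Y_i>\frac12+2k$, again a contradiction. Hence
$u_i>\omega/2$, and $1-X_i\le e^{-v_i}\le\nu$.

So $X$ is a $\nu$-equilibrium. The instance can be built in polynomial time, and $X_i=\mathsf s(v_i)$
can be approximated in polynomial time. This proves Theorem~\ref{thm:hard}.\qed

\subsection{Proof of Corollary~\ref{cor}}
On these instances $P$ is at most $d^{C}$ for a constant $C$. Choose $M\ge15$ with
$M(3/2-q)\ge C+6$, so that $d^6\eps^{3/2}\le\eps^q/P$. The features are linearly independent, and the
uniform distribution on all $8n+6\le2d$ state-action pairs satisfies \eqref{eq:design} after a change
of coordinates. The simulator can be implemented from the explicit tables, and $1/\eps$ and $1/\zeta$
are polynomial in $n$. The assumed algorithm would therefore solve the problem of
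Theorem~\ref{thm:hard} in randomized polynomial time.\qed

\section{External Results}
\begin{lemma}[{\citealp[Lemma 26]{mei}}]\label{lem:mei}
For every reward $R$, policy $\pi$ and state $s$,
\[
V^*_{R,\tau}(s)-V^\pi_{R,\tau}(s)
=\tau\,\E^\pi_s\sum_{h\ge0}\gamma^h\KL\bigl(\pi(\cdot|s_h)\,\|\,\pi^*_R(\cdot|s_h)\bigr).
\]
\end{lemma}

\begin{lemma}[\citealp{zinkevich}]\label{lem:ogd}
Let $\mathcal K$ be a closed convex set of diameter at most $D$, and let $q_1,\dots,q_N$ have
Euclidean norm at most $G$. If $w_1\in\mathcal K$ and
$w_{j+1}=\Proj_{\mathcal K}[w_j-Dq_j/(G\sqrt N)]$, then
$\frac1N\sum_{j=1}^N\ip{q_j,w_j-w}\le DG/\sqrt N$ for every $w\in\mathcal K$.
\end{lemma}

\begin{lemma}[\citealp{pp}; see also \citealp{pure}]\label{lem:game}
A threshold game is given by sets $N_1,\dots,N_n\subseteq[n]$. A vector $X\in[0,1]^n$ is a
$\nu$-equilibrium if, for every $i$,
\[
\sum_{j\in N_i}X_j>\tfrac12+\nu\ \Longrightarrow\ X_i\le\nu,\qquad
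\sum_{j\in N_i}X_j<\tfrac12-\nu\ \Longrightarrow\ X_i\ge1-\nu .
\]
There is a constant $\nu_0\in(0,1/2)$ such that finding a $\nu_0$-equilibrium is PPAD-hard.
\end{lemma}

\end{document}
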